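# Counterfeit Blocks: Sharp Limits on Learning Variant Latent Factors without Reconstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

A latent world model should retain both the factors that related observations share and the factors in which they differ, and these seldom move at the same speed. The lighting in a robot's workspace, for instance, may flicker while the objects barely move. SplitJEPA recovers both blocks without a decoder under a full-rank variation condition, provided that they have the same context-dependent temporal correlation. Known failures at unequal speeds concern particular families of losses, so a better loss might remove them. We determine when it can, for Gaussian correspondences and a variant block that moves $\kappa\gg1$ times as fast as the $d_H$-dimensional invariant block. If a correspondence changes the variant block less than one time step does, we construct Gaussian worlds that admit a **counterfeit block**: a smooth random encoder that discards the variant factors, yet whose embeddings take $d_H^{\Omega(\kappa)}$ samples to distinguish from the true ones. Every objective on polynomially many embeddings must then be optimized to precision $d_H^{-\Omega(\kappa)}$, and this exponent is optimal up to a constant factor. If a correspondence changes the variant block more than one time step does, a quartic objective recovers both blocks with constants independent of dimension.

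## 1 Introduction

Separating a latent state into invariant and variant parts is useful only if both parts survive. A manipulation policy may ignore illumination, while an exposure controller reading the same representation needs it. A decoder checks directly that such information is present. A reconstruction-free learner has to infer this from the distribution of its own embeddings.

Joint-embedding predictive architectures (JEPAs) can do so in Gaussian worlds. Klindt et al. (2026) show that prediction recovers the latent state up to a rotation. Hua et al. (2026) allow the temporal correlation to depend on a context and add pairs of observations that share the invariant block. Their method, SplitJEPA, identifies both blocks whenever the variant changes within these pairs have a full-rank second moment. Both papers give stability estimates, and both assume that all coordinates move at one speed. This leads to our question: *can any reconstruction-free objective keep such a guarantee when the variant block is faster?*

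Earlier work suggests that it might. Harmonics of slow factors displace fast factors under whitening (Sprekeler et al., 2014), but stronger regularizers exclude them. Wang & Gao (2026) show that whitening succeeds exactly below timescale ratio two, and that a Gaussian marginal constraint is locally stable up to ratio four for small time steps. They also show that joint Gaussianity of consecutive embeddings works at every ratio, for constant correlations and encoders assumed to preserve information. The impossibility results of Chen (2026) and Xu (2026) concern particular families of objectives. None of these results rules out a stable objective that uses the full joint law of the pairs.

We prove a lower bound that covers all such objectives. It rests on the two features that SplitJEPA adds to the Gaussian model. An unobserved context lets a function of the slow block imitate an independent fast block to very high order, and the strength of the correspondences decides whether the imitation can be completed. We locate this threshold, give a stable objective on one side of it, and determine the order of the precision exponent on the other.

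## 2 Problem Background and Formulation

We use the notation of Hua et al. (2026). The latent state is $z=(z_H,z_L)\sim\mathcal N(0,I_{d_H+d_L})$, and the observation is $f(z)$ for a smooth embedding $f$. An encoder $\phi$ induces $g=\phi\circ f=(g_H,g_L)$. The true encoder is $g=\mathrm{id}$.

**Predictive structure.** Each pair has its own unobserved context $X$, which determines $\rho_X\in(0,1)$. Under $\mathcal D_{\rm pred}$,
$$z_H'=\rho_Xz_H+\sqrt{1-\rho_X^2}\,\epsilon_H,\qquad z_L'=\rho_X^\kappa z_L+\sqrt{1-\rho_X^{2\kappa}}\,\epsilon_L .$$
Here $\epsilon$ is standard Gaussian, $X,z,\epsilon$ are independent, and the integer $\kappa\ge1$ is the timescale ratio. These are two independent Ornstein–Uhlenbeck processes observed across an unrecorded time gap. The case $\kappa=1$ is the SplitJEPA model.

**Invariant correspondences.** Under $\mathcal D_{\rm inv}$,
$$z_H'=z_H,\qquad z_L'=\tau z_L+\sqrt{1-\tau^2}\,\epsilon_L,\qquad 0<\tau<1 .$$
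The variant changes have second moment $\Sigma_{\Delta L}=2(1-\tau)I\succ0$. The sufficient-variation assumption of SplitJEPA therefore always holds.

**Identification target.** We measure
$$\operatorname{err}(g)=\min_{A_{11},A_{22}\ \text{orthogonal}}\ \mathbb E\big[\|g_H-A_{11}z_H\|^2+\|g_L-A_{22}z_L\|^2\big].$$

**Reconstruction-free objectives.** Let $P_g^B$ be the law of the $4B$ embeddings of $B$ predictive and $B$ invariant pairs, drawn independently. For a random encoder $G$, the law $P_G^B$ is obtained by drawing $G$ once and applying it to the whole batch.

An *objective* is $\mathcal L(g)=\int\ell\,dP_g^B$ for a measurable loss $\ell$, which may depend on $\kappa$, $\tau$ and the law of $\rho_X$. To fix its scale, we call it *normalized of degree $D$* if
$$|\ell(r_1,\dots,r_{4B})|\le(1+\max_i\|r_i\|)^D .$$
After division by a polynomial in $B$ and the dimension, this includes alignment and invariance losses, variance and covariance penalties, InfoNCE, and the sliced Gaussianity penalties on embeddings or pairs. The *excess* of $g$ is $\mathcal L(g)-\mathcal L(\mathrm{id})$.

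For a vector-valued function $v$, let $C_{\rm pred}(v)$ and $C_{\rm inv}(v)$ denote $\mathbb E\langle v(z),v(z')\rangle$ under the two pair distributions. When the context is constant, a false variant block next to a correct invariant block is easy to expose.

**Proposition 1 (Detection without Context).** *Suppose $\rho_X\equiv\rho$, and put $\theta=\rho^\kappa$. Let the quadratic polynomial $S$ be the derivative in $\rho$ of the log-density of $(z_H,z_H')$. If $g_H=z_H$ and $v=g_L\in L^4$, then*
$$\theta\,\mathbb E\|v\|^2-C_{\rm pred}(v)+\|\mathbb Ev\|^2+\rho\,\mathbb E_{\rm pred}\big[\langle v(z),v(z')\rangle S(z_H,z_H')\big]\ \ge\ \theta(1-\theta)\min_A\mathbb E\|v-Az_L\|^2 .$$
*The left side vanishes at $v=z_L$.*

**Structure.** A feature built from $z_H$ changes less on the steps where $z_H$ happens to move less. A true variant factor does not, and the term containing $S$ measures the difference. With an unobserved context, however, a small move of $z_H$ suggests a short time gap. The true variant factor then shows the same dependence.

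## 3 Counterfeit Blocks and the Variation Threshold

We first construct the counterfeit (Section 3.1) and derive its consequence for objectives (Section 3.2). We then show that the variation threshold (Section 3.3) and the order of the exponent (Section 3.4) cannot be improved. Proofs are in Appendix B.

### 3.1 Counterfeiting the Variant Block

**Intuition.** Given the invariant parts of a predictive pair, its variant parts follow a Gaussian mixture, weighted by the posterior of $\rho_X^\kappa$. We choose the context so that, to leading order, this correlation is a positive semidefinite kernel in $(z_H,z_H')$. It is therefore also the covariance of a random function of $z_H$. We remove the low-degree part of this function, so that different pairs look independent, and we match the higher moments of the posterior. The function needs slightly more variance than the temporal correlation it imitates. An invariant pair leaves it unchanged, so that variance must fit below $\tau$.

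**Theorem 1 (Counterfeit Variant Block).** *Let $0<\theta<\tau<1$. There are $c>0$ and $\kappa_0$, depending only on $(\theta,\tau)$, such that the following holds for every $\kappa\ge\kappa_0$, every $d_L\ge1$ and all sufficiently large $d_H$. There is a context law with $|\rho_X-\theta^{1/\kappa}|\le d_H^{-1/4}$ and, for every $\omega>0$, a random $C^\infty$ encoder $G$ such that:*

1. *$G_H(z)=z_H$, and $G_L$ depends on $z_L$ only through $\cos(\omega z_{L,1})$.*
2. *For every $B\ge1$,*
$$\operatorname{TV}\big(P_G^B,P_{\rm id}^B\big)\le B\,d_H^{-c\kappa}.$$

**Interpretation.** Every draw $g$ of $G$ has a perfect invariant block. It ignores all but one variant coordinate, and is even in that coordinate with an arbitrarily short period. Thus $\mathbb E[z_L\mid g(z)]=0$, so no readout has positive $R^2$ for the variant factors, and $\operatorname{err}(g)\ge d_L$. Nevertheless, no test on $o(d_H^{c\kappa})$ embedded pairs detects the substitution, even with unlimited computation and full knowledge of the latent law.

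A reconstruction loss does detect it. If $\|f(z)-f(\tilde z)\|\ge\|z-\tilde z\|$, then $g$ merges the observations $f(z_H,\pm z_L)$, which are at least $2\|z_L\|$ apart. Every decoder has mean squared error at least $d_L$, whereas the true encoder permits error zero.

### 3.2 Instability of Every Objective

**Corollary 1 (No Stable Objective).** *In the worlds of Theorem 1, every normalized objective of degree $D$ and batch size $B$ admits a deterministic smooth encoder $g$ with $g_H=z_H$, $\mathbb E[z_L\mid g(z)]=0$, and*
$$\mathcal L(g)-\mathcal L(\mathrm{id})\le C_D\,B\,d_H^{(D-c\kappa)/2}.$$

**Interpretation.** Fix the degree of the loss, a polynomial batch size and an inverse-polynomial optimization tolerance. A large enough constant timescale ratio then defeats every objective within these limits. A jointly minimized predictor does not help, since we may freeze the predictor fitted to the true encoder and apply the corollary to the resulting normalized loss.

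### 3.3 Identifying the Partition through Strong Variation

When $\tau$ is below the temporal correlation, we can reward the variant block for changing across correspondences while penalizing its change over time. Define
$$\begin{aligned}
\mathcal E_H(u)&=(1+\mathbb E\rho_X)\,\mathbb E\|u\|^2-C_{\rm pred}(u)-C_{\rm inv}(u)+\|\mathbb Eu\|^2,\\
\mathcal E_L(v)&=\mathbb E\|v\|^2-C_{\rm pred}(v)-\frac{1-\mathbb E\rho_X^\kappa}{1-\tau}\big(\mathbb E\|v\|^2-C_{\rm inv}(v)\big)+\|\mathbb Ev\|^2,\\
\mathcal W(v)&=\|\mathbb Evv^\top-I\|_F^2,\\
\mathcal J(g)&=\mathcal E_H(g_H)+\mathcal E_L(g_L)+\mathcal W(g_H)+\mathcal W(g_L).
\end{aligned}$$
Up to an additive constant and an absolute factor, $\mathcal J$ is then a normalized objective with $B=2$ and $D=4$.

**Theorem 2 (Stable Block Identifiability).** *Suppose $\rho_X^\kappa>\tau$ almost surely, and let*
$$\Delta=\min\big\{\mathbb E[\rho_X^\kappa(1-\rho_X)],\ \mathbb E[(1-\rho_X^\kappa)(\rho_X^\kappa-\tau)]\big\}.$$
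*Then $\mathcal J\ge0=\mathcal J(\mathrm{id})$, and every square-integrable encoder satisfies*
$$\operatorname{err}(g)\le \mathcal J(g)/\Delta+\big(\sqrt{\mathcal J(g)}+\mathcal J(g)/\Delta\big)^2 .$$

**Interpretation.** If $\rho_X^\kappa$ concentrates at $\theta>\tau$, then $\Delta$ is of order $1/\kappa$, whatever the dimensions. A time step changes the variant block with second moment about $2(1-\theta)I$. For large $\kappa$, the condition $\Sigma_{\Delta L}\succ0$ must therefore be replaced by
$$\Sigma_{\Delta L}\succ2(1-\theta)I .$$

**Example 1.** Take the predictive dynamics of Theorem 1 with $\theta=0.5$ and $\tau=0.6$. The correspondences have $\Sigma_{\Delta L}=0.8I$, which is perfectly conditioned, and Corollary 1 applies. Keep these dynamics and strengthen the correspondences to $\Sigma_{\Delta L}=1.2I$. Now excess $o(1/\kappa)$ in $\mathcal J$ forces vanishing error.

### 3.4 Estimation under Weak Variation

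**Theorem 3 (Matching Precision).** *Fix $\kappa$, $\tau$ and $d_L$. For all sufficiently large $d_H$ and every context law, there is a normalized objective with $B=2$ and $D=4$ for which every square-integrable encoder of excess at most $d_H^{-8\kappa}$ has $\operatorname{err}(g)\le C/d_H$. The constant depends only on $d_L$, $\tau$ and a lower bound on $\mathbb E[\rho_X^\kappa(1-\rho_X)]$.*

**Interpretation.** In the worlds of Theorem 1, the best quartic objective with two pairs of each type needs precision $d_H^{-\Theta(\kappa)}$. Raising the degree to any constant, or the batch size to any fixed polynomial, leaves this order unchanged.

## 4 Conclusion

The SplitJEPA guarantee has no stable extension to widely separated timescales under full-rank variation alone. For Gaussian correspondences, the dividing line is whether they change the variant block more than time does.

The lower bound concerns near-minimizers, fixed $d_L$, large $d_H$, and a specially chosen context law. Its encoders are smooth but oscillate rapidly. It does not cover learners that observe the context, use longer trajectories, or restrict encoder complexity. Those settings, and the boundary $\tau=\theta$, remain open.

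## References

- T. Chen. Why JEPA and LeJEPA can fail at every global optimum. arXiv:2612.26987, 2026.
- C. Eastwood et al. Self-supervised disentanglement by leveraging structure in data augmentations. arXiv:2311.08815, 2023.
- B. Ghorbani, S. Mei, T. Misiakiewicz, A. Montanari. Linearized two-layers neural networks in high dimension. *Ann. Statist.*, 2021.
- P. Gulati, I. Nemenman. Contrast encodes inductive bias: separating slow noise from dynamics in predictive representation learning. arXiv:2606.07770, 2026.
- R. Hua, Z. Liu, Z. Zhao, Y. Zheng. SplitJEPA: Learning invariant and variant latent worlds without reconstruction. arXiv:2610.12349, 2026.
- Yu. Ingster, I. Suslina. *Nonparametric Goodness-of-Fit Testing under Gaussian Models*. Springer, 2003.
- D. Klindt, Y. LeCun, R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.
- J. von Kügelgen et al. Self-supervised learning with data augmentations provably isolates content from style. *NeurIPS*, 2021.
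- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Relat. Fields*, 1999.
- H. Richter. Parameterfreie Abschätzung und Realisierung von Erwartungswerten. *Blätter der DGVM*, 1957.
- V. Sobal et al. Joint embedding predictive architectures focus on slow features. arXiv:2211.10831, 2022.
- H. Sprekeler, T. Zito, L. Wiskott. An extension of slow feature analysis for nonlinear blind source separation. *JMLR*, 2014.
- C. Wang, X. Gao. Resolving rotational ambiguity in JEPA world models with anisotropic predictors. arXiv:2612.24874, 2026.
- A. Xu. Good views are not enough: Global counterexamples for Gaussian-regularized JEPAs. arXiv:2611.12137, 2026.

## A Related Work

**Reconstruction-Free Predictive Learning** favors slow features (Sprekeler et al., 2014; Sobal et al., 2022). Chen (2026) shows that squared prediction or alignment with any marginal regularizer discards a faster factor at every optimum, under refresh dynamics in which the slow factor can fill the code. Xu (2026) shows that Gaussian regularization can force nuisance into every optimum. These results describe exact optima of specified losses, whereas Theorem 1 constrains near-optima of all losses on the embedded pairs. The closest positive result is PairSIGReg (Wang & Gao, 2026), whose identification theorem assumes an information-preserving encoder. Theorem 1 shows that, with vanishing jitter in the time gap, checking this assumption from embedded pairs can take $d_H^{\Omega(\kappa)}$ samples.

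**Content-Style Disentanglement** identifies shared content from paired views (von Kügelgen et al., 2021), and can recover style through structured augmentations and joint entropy (Eastwood et al., 2023). Our loss $\mathcal E_L$ uses invariant pairs as negatives for the variant block, in the spirit of the within-trajectory negatives of Gulati & Nemenman (2026). The proof of Theorem 2 follows the Hermite stability argument of Klindt et al. (2026). Theorem 3 adapts the removal of harmonics from Sprekeler et al. (2014).

**Lower-Bound Techniques** that we borrow are testing against a random alternative (Ingster & Suslina, 2003) and moment matching (Lepski et al., 1999). The principle that high-degree components behave like noise at polynomial sample sizes appears in Ghorbani et al. (2021). The new part is the choice of context, and the realization of its posterior by a random field.

## B Proof

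Write $m=d_H$, $n=d_L$, $x=z_H$ and $y=z_L$, and let $\|\cdot\|_2$ be the Gaussian $L^2$ norm. Let $v_{jk}$ be the component of $v$ of Hermite degree $j$ in $x$ and $k$ in $y$. Mehler's formula gives
$$C_{\rm pred}(v)=\sum_{j,k}\mathbb E[\rho_X^{j+\kappa k}]\,\|v_{jk}\|_2^2,\qquad C_{\rm inv}(v)=\sum_{j,k}\tau^k\|v_{jk}\|_2^2 .$$
We call the coefficient of $\|v_{jk}\|_2^2$ in such a sum its *multiplier*.

### B.1 Proof of Proposition 1

Differentiate $\mathbb E\langle v(z),v(z')\rangle=\sum\rho^j\theta^k\|v_{jk}\|_2^2$ in the correlation $\rho$ of the invariant block, holding $\theta$ fixed. This is valid because the inner product is square-integrable and the Gaussian likelihood ratio is differentiable in $L^2$. The term containing $S$ thus has multiplier $j\rho^j\theta^k$. The whole left side has multiplier
$$\theta+(j-1)\rho^j\theta^k+\mathbf 1\{j=k=0\}.$$
This is zero at $(0,1)$ and at least $\theta(1-\theta)$ elsewhere. ∎

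### B.2 Proof of Theorem 1

In Step 2, constants depend only on $(\theta,\tau)$. Elsewhere they may also depend on $\kappa$ and $n$, but never on $m$ or $B$. For $x,x'\in\mathbb R^m$ put
$$t=\frac{\langle x,x'\rangle}{m},\qquad s=\frac{\|x\|^2+\|x'\|^2}{2m},\qquad p=(t,s).$$
Note that $|t|\le s$. Set $\rho_0=\theta^{1/\kappa}$, $p_0=(\rho_0,1)$ and $\varepsilon=m^{-1/2}$.

**Step 1. A Conjugate Context Gives an Explicit Posterior.**

Fix $a\ge2$ with $\theta^{1-1/a}<\tau$, and let $b=a/\rho_0-(1-\rho_0^2)/2$. Then $b>a$ and, as $\kappa\to\infty$,
$$b-a=(a-1)(1-\rho_0)+O(\kappa^{-2}).\tag{1}$$
Write $\rho=\tanh(\zeta/2)$. Give $\zeta\in\mathbb R$ the density proportional to $e^{-mV(\zeta)}$, where
$$V(\zeta)=\log\cosh(\zeta/2)+\tfrac12(b\cosh\zeta-a\sinh\zeta-a\zeta).$$
We have $V''\ge(b-a)/2$, and $V'=\rho/2+(b\rho-a)/(1-\rho^2)$ vanishes at the point $\zeta_0$ corresponding to $\rho_0$. Hence
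$$\Pr(|\zeta-\zeta_0|>m^{-1/4})\le Ce^{-\sqrt m/C}.$$
The context law of the theorem is this law conditioned on $|\zeta-\zeta_0|\le m^{-1/4}$. For large $m$ it has $\rho\in(0,1)$ and $|\rho-\rho_0|\le m^{-1/4}/2$. The conditioning changes each batch law by at most $CBe^{-\sqrt m/C}$, so we analyze the unconditioned law.

The density of $(x,x')$ given $\zeta$ is
$$(2\pi)^{-m}\cosh^m(\zeta/2)\exp\big[-\tfrac m2(s+s\cosh\zeta-t\sinh\zeta)\big].$$
The posterior of $\zeta$ given $(x,x')$ is therefore proportional to $e^{-mU_p(\zeta)}$, where
$$U_p(\zeta)=\tfrac12\big[(s+b)\cosh\zeta-(t+a)\sinh\zeta-a\zeta\big],\qquad U_p''\ge(b-a)/2 .$$
Its mode $\hat\zeta(p)$ is smooth in $p$. Setting $U_p'=0$ shows that $\hat\rho=\tanh(\hat\zeta/2)$ is the unique solution in $(-1,1)$ of
$$\hat\rho=\frac{t+2a}{2(s+b)}+\frac{t}{2(s+b)}\,\hat\rho^2 .\tag{2}$$
Define $Q(p)=\hat\rho(p)^\kappa$. The choice of $b$ gives $\hat\rho(p_0)=\rho_0$, so $Q(p_0)=\theta$.

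**Step 2. High-Degree Kernels Reproduce the Posterior Correlation.**

The *jet* of a function will mean its Taylor polynomial of order $J$ at $p_0$. We claim that there is $c_1>0$ such that, for large $\kappa$ and $J=\lfloor c_1\kappa\rfloor$, there are finitely many functions
$$k_\alpha(p)=t^{l_\alpha}e^{-\gamma_\alpha(s-1)}$$
and weights $w_\alpha>0$ with these properties:

- (i) every $l_\alpha$ is an integer greater than $J$;
- (ii) $\sum w_\alpha<\tau$;
- (iii) $\sum w_\alpha k_\alpha$ has the same jet as $Q$;
- (iv) the jets of the $k_\alpha$ span all jets.

*(a) The function $Q$ is a positive mixture of such kernels.* For $0\le t\le s$, the two coefficients in (2) are nonnegative and sum to less than one. Thus (2) is the first-passage equation of a killed random walk, and the Catalan expansion gives
$$Q(t,s)=\sum_{k\ge0}\frac{\kappa}{\kappa+2k}\binom{\kappa+2k}{k}\frac{(t+2a)^{\kappa+k}\,t^k}{(2(s+b))^{\kappa+2k}} .$$
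Let $\pi_k$ be the value of the $k$th term at $(1,1)$. That term equals $\pi_k\,\mathbb E[t^le^{-\gamma(s-1)}]$, where, independently,
$$l-k\sim\operatorname{Bin}\Big(\kappa+k,\frac1{1+2a}\Big),\qquad \gamma\sim\operatorname{Gamma}(\kappa+2k,\ \text{rate }1+b).$$
Hence $Q=\int t^le^{-\gamma(s-1)}\,d\mu(l,\gamma)$ for a positive measure $\mu$ of mass $Q(1,1)\ge\theta$.

The number $\rho_1=\hat\rho(1,1)$ lies in $[\rho_0,1)$ and satisfies $\rho_1=a/b+(1-\rho_1)^2/(2b)$. By (1), $\rho_1=1-(1-1/a)(1-\rho_0)+O(\kappa^{-2})$. Consequently,
$$Q(1,1)\to\theta^{1-1/a}<\tau\qquad(\kappa\to\infty).\tag{3}$$
Equation (2) also gives $\hat\rho(\frac12,\frac34)\le q_0:=(2a+1)/(2a+\frac32)<1$, so
$$\int2^{-l}e^{\gamma/4}\,d\mu\le q_0^\kappa .\tag{4}$$

*(b) The measure charges a large box.* We have $\pi_k\le2^\kappa[(1+2a)/(1+a)^2]^k$, and the bracket is less than one. Since $\sum\pi_k\ge\theta$, some $k\le C\kappa$ has $\pi_k\ge1/(C\kappa)$. For this $k$, let $l_0$ and $\gamma_0$ be modes of $l$ and $\gamma$, and put
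$$R=\{l_0,\dots,l_0+J\}\times[\gamma_0,\gamma_0+J].$$
We give $R$ the product of counting and Lebesgue measure. For small $c_1$ and large $\kappa$, we have $1\le J\le\kappa/4$, $J<l_0\le C\kappa$ and $\gamma_0\le C\kappa$.

The binomial probability and the gamma density are at least $1/(C\kappa)$ at their modes. Along $R$, successive binomial probabilities have ratio at least $1/(1+2a)$, since fewer than half the trials are successes. The logarithmic derivative of the gamma density is at least $-(1+b)$. It follows that
$$\mu\text{ has density at least }\kappa^{-3}e^{-CJ}\text{ on }R.\tag{5}$$

*(c) The low degrees can be moved into the box.* Let $P(l,\gamma)$ be a polynomial of degree at most $J$. We bound it at $0\le l\le J$, $\gamma\ge0$.

In $l$, interpolate at $l_0,\dots,l_0+J$. The $i$th Lagrange coefficient has absolute value at most
$$\frac{(l_0+J)^J}{i!\,(J-i)!}\le(C\kappa/J)^J .$$
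In $\gamma$, expand in Legendre polynomials on $[\gamma_0,\gamma_0+J]$. The $j$th standard Legendre polynomial is bounded by $1$ on $[-1,1]$ and by $(2+2|u|)^j$ at every real $u$. This bounds the value at $\gamma$ by $(C(\kappa+\gamma)/J)^J$ times the $L^1$ norm on the interval. Since $(1+\gamma/\kappa)^J\le e^{\gamma/4}$,
$$|P(l,\gamma)|\le(C\kappa/J)^{2J}e^{\gamma/4}\|P\|_{L^1(R)}.$$
Using $\mathbf 1\{l\le J\}\le2^{J-l}$ and (4), we obtain
$$\Big|\int_{l\le J}P\,\rho_0^l\,d\mu\Big|\le(C\kappa/J)^{2J}q_0^\kappa\,\|P\|_{L^1(R)}.$$
By Hahn–Banach, there is a function $\psi$ on $R$ with $\|\psi\|_\infty\le(C\kappa/J)^{2J}q_0^\kappa$ such that this integral equals $\int_RP\psi$ for all such $P$. Define
$$\mu'=\mu|_{l>J}+\rho_0^{-l}\psi\,\mathbf 1_R .$$

On $R$ we have $\rho_0^{-l}\le\theta^{-C}$. By (5), the added density is at most $\kappa^3(C\kappa/J)^{2J}q_0^\kappa$ times that of $\mu$ in absolute value. Choose $c_1$ so small that $2c_1\log(C/c_1)<\log(1/q_0)$. This factor then tends to zero. So for large $\kappa$, the measure $\mu'$ is positive, has positive density on $R$, and has mass less than $\tau$ by (3).

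In the coordinates $(\log(t/\rho_0),\,1-s)$, the derivatives of $t^le^{-\gamma(s-1)}$ at $p_0$ are $\rho_0^ll^i\gamma^j$. For $i+j\le J$, their integrals under $\mu$ and $\mu'$ agree by construction.

*(d) Finitely many kernels suffice.* Richter's theorem (1957) states that, given a finite positive measure and finitely many integrable functions, some finitely supported positive measure on the same set has the same integrals. Apply it to $\mu'$ on $\{l>J\}$, with the functions $1$ and $\rho_0^ll^i\gamma^j$ for $i+j\le2J$. This gives (i)–(iii). It also preserves $\int P^2\rho_0^l\,d\mu'>0$ for every nonzero $P$ of degree at most $J$. No such $P$ vanishes on all the atoms, which is (iv).

From now on, $\kappa$, $J$ and these atoms are fixed.

**Step 3. Random Labels Match the Posterior Moments.**

Let $F(\zeta)=\tanh^\kappa(\zeta/2)$. Under the posterior, define
$$Y=\frac{F(\zeta)/Q(p)-1}{\varepsilon},\qquad M(p,\varepsilon)=(\mathbb EY^q)_{q=1}^J .$$
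Substitute $\zeta=\hat\zeta+\varepsilon Z$. The density of $Z$ is proportional to
$$\exp\Big[-Z^2\int_0^1(1-\lambda)\,U_p''(\hat\zeta+\lambda\varepsilon Z)\,d\lambda\Big],$$
and $Y=(Z/Q)\int_0^1F'(\hat\zeta+\lambda\varepsilon Z)\,d\lambda$. These formulas make sense for all $|\varepsilon|\le1$.

For $p$ near $p_0$, each derivative in $(p,\varepsilon)$ of $Y^q$ times the displayed function is bounded by $Ce^{C|Z|-(b-a)Z^2/4}$. Hence $M$ is smooth near $(p_0,0)$, and $\mathbb E|Y|^{J+1}$ is bounded there. Moreover, $M(p_0,0)$ is the moment vector of a centered Gaussian with some variance $\sigma^2>0$.

We next find $N$ and smooth functions $\nu_1,\dots,\nu_N$ near $(p_0,0)$ such that
$$\frac1{N^2}\sum_{i,j=1}^N(\nu_i+\nu_j+\delta_{ij})^q=M_q(p,\varepsilon),\qquad q=1,\dots,J.\tag{6}$$
Let $T,T'$ be independent $\mathcal N(0,\sigma^2/2)$ variables. For $\beta\in\mathbb R^J$, put $h_\beta(u)=u+\sum_{k=1}^J\beta_ku^{k-1}$ and
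$$\Gamma_q(\beta)=\mathbb E\big(h_\beta(T)+h_\beta(T')\big)^q .$$
The map $\beta\mapsto(\mathbb Eh_\beta(T)^q)_q$ has Jacobian $(q\,\mathbb ET^{q+k-2})_{q,k}$ at zero. This is invertible, because the Gaussian moment matrix is positive definite. The $q$th moment of a sum of two independent copies is twice the $q$th moment of one copy plus a polynomial in lower moments. So $\Gamma$ also has an invertible Jacobian at zero, and $\Gamma(0)=M(p_0,0)$.

Fix a sequence $u_1,u_2,\dots$ whose empirical moments converge to those of $T$. The polynomial maps
$$\Gamma^{(N)}_q(\beta)=N^{-2}\sum_{i,j\le N}\big(h_\beta(u_i)+h_\beta(u_j)+\delta_{ij}\big)^q$$
converge coefficientwise to $\Gamma$, since the diagonal contributes $O(1/N)$. By the inverse function theorem, for large $N$ the map $\Gamma^{(N)}$ has a smooth right inverse near $\Gamma(0)$. Composing this inverse with $M$ and setting $\nu_i=h_\beta(u_i)$ gives (6).

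Define
$$\widetilde K_{ij}(p)=Q(p)\big[1+\varepsilon(\nu_i+\nu_j+\delta_{ij})\big].$$
For independent uniform labels $i,j$, its first $J$ moments equal the posterior moments of $F(\zeta)=\rho^\kappa$.

**Step 4. The Labeled Correlations Form a Covariance.**

By (iii) and (iv), there are linear functionals $\Lambda_\alpha$ on jets such that $\sum_\alpha\Lambda_\alpha(H)k_\alpha$ has the jet of $H$ for every smooth $H$, and $\Lambda_\alpha(Q)=w_\alpha$. To obtain them, extend the jet of $Q$ to a basis and choose a preimage of each basis vector. Set
$$(W_\alpha)_{ij}=\Lambda_\alpha(\widetilde K_{ij}),\qquad K_{ij}=\sum_\alpha(W_\alpha)_{ij}k_\alpha .$$
The vector $d_\alpha=(\Lambda_\alpha(Q\nu_i)/w_\alpha)_i$ is bounded uniformly in $m$, and
$$W_\alpha/w_\alpha=(\mathbf 1+\varepsilon d_\alpha)(\mathbf 1+\varepsilon d_\alpha)^\top+\varepsilon I-\varepsilon^2d_\alpha d_\alpha^\top .$$
Thus $W_\alpha\succeq0$ for large $m$. This is the purpose of the term $\delta_{ij}$ in (6). Near $p_0$, Taylor's theorem gives
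$$|K_{ij}(p)-\widetilde K_{ij}(p)|\le C\|p-p_0\|^{J+1}.\tag{7}$$

By (ii), $K_{ii}(1,1)=\sum w_\alpha+O(\varepsilon)$ stays below $\tau$. We can therefore fix $\tau'<\tau$ and a smooth $\chi:\mathbb R\to[0,1]$, equal to one near $1$, with $\chi(s)^2K_{ii}(s,s)\le\tau'$ for all $s\ge0$ and large $m$.

Write $s_x=\|x\|^2/m$. With independent standard Gaussian tensors $T_{\alpha j}$, define
$$\xi_i(x)=\chi(s_x)\sum_{\alpha,j}(W_\alpha^{1/2})_{ij}\,e^{-\gamma_\alpha(s_x-1)/2}\,\big\langle T_{\alpha j},(x/\sqrt m)^{\otimes l_\alpha}\big\rangle .$$
These are smooth, jointly Gaussian fields of variance at most $\tau'$, with
$$\mathbb E\,\xi_i(x)\xi_j(x')=\chi(s_x)\chi(s_{x'})K_{ij}(p).$$

**Step 5. The Fields Define a Smooth Encoder.**

For $\delta>0$, take independent centered Gaussian fields $\eta_0,\eta_1$ on $\mathbb R^m$ and $\eta_2$ on $\mathbb R^{m+1}$, independent of $\xi$, with covariance $\exp(-\|u-u'\|^2/\delta^2)$. They have smooth sample paths. Divide $\mathbb R$ into $N$ intervals of equal Gaussian measure. Let $e_1,\dots,e_N$ be a smooth partition of unity that agrees with their indicators outside a set of Gaussian measure $\delta$.

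Put $\bar\xi(x)=\sum_ie_i(\eta_0(x))\,\xi_i(x)$. Its variance $\varsigma^2(x)$ given $\eta_0$ is smooth, and is at most $\tau'$ by convexity. Let $G_H=x$, and let each coordinate of $G_L$ be
$$\bar\xi(x)+\sqrt{\tau-\varsigma^2(x)}\;\eta_1(x)+\sqrt{1-\tau}\;\eta_2\big(x,\cos(\omega y_1)\big).$$
The coordinates share $\eta_0$ and use independent copies of $(\xi,\eta_1,\eta_2)$. This proves part 1. Given $z$ and $\eta_0$, the vector $G_L(z)$ is standard Gaussian. So, averaged over $G$, each single embedding is exactly standard Gaussian.

A batch almost surely contains $3B$ distinct values of $x$ and $4B$ distinct values of $(x,\cos\omega y_1)$. As $\delta\to0$, the values of the $\eta$ fields at these points converge in total variation to independent standard normals. By dominated convergence, $P_G^B$ converges in total variation to the following *ideal law*.

Each distinct $x$ receives an independent uniform label $i(x)$. Given all the $x$'s and labels, the $n$ variant coordinates are independent centered Gaussian vectors in $\mathbb R^{4B}$. Their common covariance $\Sigma$ has unit diagonal, entry $\tau$ within an invariant pair, and entry $\chi(s_x)\chi(s_{x'})K_{i(x)i(x')}(p)$ for distinct $x,x'$.

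Choose $\delta$ so that the distance to the ideal law is at most $m^{-J}$ for all $B\le m^J$.

**Step 6. The Batch Laws Are Close.**

The invariant parts have the same law under both encoders, so we condition on them. By Step 1 and Bernstein's inequality, the following hold outside an event of probability $CB^2e^{-\sqrt m/C}$:

- every $x$ has $|s_x-1|\le m^{-1/4}$;
- every predictive pair has $|t-\rho_0|\le m^{-1/4}$;
- any two points from different pairs have $|t|\le m^{-1/4}$.

Assume these bounds. All cutoffs then equal one for large $m$.

*(a) Different pairs are nearly independent.* Let $\Sigma_0$ consist of the $2\times2$ diagonal blocks of $\Sigma$. Their off-diagonal entries are $\tau$ or $\theta+o(1)$, so $\Sigma_0\succeq(1-\tau)I$. By (i), all other entries of $\Sigma$ are $O(m^{-(J+1)/4})$.

Let $\lambda_i$ be the eigenvalues of $\Sigma_0^{-1/2}(\Sigma-\Sigma_0)\Sigma_0^{-1/2}$. If $\sum\lambda_i^2\le1/4$, the relative entropy between the two Gaussians is $\frac12\sum(\lambda_i-\log(1+\lambda_i))\le\sum\lambda_i^2$. Using Pinsker's inequality in this case, and the trivial bound otherwise, replacing $\Sigma$ by $\Sigma_0$ costs total variation at most
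$$C\|\Sigma-\Sigma_0\|_F\le CBm^{-(J+1)/4}.$$
After this replacement, the pairs are conditionally independent and the invariant pairs have exactly their true law.

*(b) Each predictive pair has nearly its true law.* Let $\varphi_u$ be the density of two standard Gaussian vectors in $\mathbb R^n$ with cross-covariance $uI$. The true conditional density of a predictive pair is the posterior mean of $\varphi_{F(\zeta)}$. The counterfeit density is $N^{-2}\sum_{i,j}\varphi_{K_{ij}}$.

The map $u\mapsto\varphi_u$ is smooth from $(-1,1)$ into $L^1$. By (7), replacing $K_{ij}$ with $\widetilde K_{ij}$ costs $Cm^{-(J+1)/4}$. Furthermore, for $Q$ near $\theta$ and all $u\in(-1,1)$,
$$\Big\|\varphi_u-\sum_{q=0}^J\frac{(u-Q)^q}{q!}\,\partial^q\varphi_Q\Big\|_1\le C|u-Q|^{J+1}.$$
This is Taylor's theorem for $u$ near $Q$, and the left side is bounded for the remaining $u$.

By Step 3, the Taylor polynomial has the same mean under the two mixtures. Both remainders have mean $O(\varepsilon^{J+1})$. Each predictive pair therefore contributes $O(m^{-(J+1)/4})$.

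**Conclusion.** For $B\le m^J$ and large $m$,
$$\operatorname{TV}(P_G^B,P_{\rm id}^B)\le CBm^{-(J+1)/4}+CB^2e^{-\sqrt m/C}+m^{-J}\le Bm^{-J/5}.$$
The final bound is trivial for larger $B$. Part 2 follows with $c=c_1/10$. ∎

### B.3 Proof of Corollary 1

Under both batch laws, each of the $4B$ embeddings is standard Gaussian. Taking $m\ge n$, both laws therefore give $\mathbb E\ell^2\le C_DBm^D$. By Cauchy–Schwarz,
$$|\mathbb E_G\mathcal L(G)-\mathcal L(\mathrm{id})|\le\Big(\int\ell^2\,d(P_G^B+P_{\rm id}^B)\Big)^{1/2}\big(2\operatorname{TV}(P_G^B,P^B_{\rm id})\big)^{1/2}\le C_DBm^{(D-c\kappa)/2}.$$
Some draw $g$ has $\mathcal L(g)\le\mathbb E_G\mathcal L(G)$. It is even in $y$, so $\mathbb E[y\mid g(z)]=0$. ∎

### B.4 Proof of Theorem 2

**Step 1. Each Block Has a Spectral Gap.**

Write $\rho=\rho_X$. The multiplier of $\mathcal E_H$ is
$$\mathbb E\rho-\mathbb E\rho^{j+\kappa k}+1-\tau^k+\mathbf 1\{j=k=0\}.$$
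It vanishes at $(1,0)$. Elsewhere it is at least $\min\{\mathbb E[\rho(1-\rho)],\,1-\tau\}$, for every context law and every $\tau$. Under the hypothesis of the theorem, this is at least $\Delta$.

By the geometric sum formula, the multiplier of $\mathcal E_L$ is
$$\mathbb E[\rho^{\kappa k}(1-\rho^j)]+\mathbb E\Big[(1-\rho^\kappa)\sum_{i=0}^{k-1}(\rho^{\kappa i}-\tau^i)\Big]+\mathbf 1\{j=k=0\}.$$
All three terms are nonnegative, and all vanish at $(0,1)$. The first is at least $\Delta$ when $j\ge1$ and $k\le1$. The second is at least $\Delta$ when $k\ge2$. The third covers $(0,0)$.

Let $w_H$ and $w_L$ be the residuals of $g_H$ and $g_L$ after projection onto linear functions of $x$ and of $y$, respectively. Then
$$\mathcal J(g)\ge\Delta\big(\|w_H\|_2^2+\|w_L\|_2^2\big)+\mathcal W(g_H)+\mathcal W(g_L),\qquad\mathcal J(\mathrm{id})=0 .$$

**Step 2. Whitening Makes the Linear Parts Nearly Orthogonal.**

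Write $g_H=Ax+w_H$. Since $\mathbb Eg_Hg_H^\top=AA^\top+\mathbb Ew_Hw_H^\top$, we have $\|AA^\top-I\|_F\le\sqrt{\mathcal W(g_H)}+\|w_H\|_2^2$. Each singular value $\sigma$ of $A$ satisfies $|\sigma-1|\le|\sigma^2-1|$. An orthogonal polar factor $O$ of $A$ therefore gives
$$\|g_H-Ox\|_2^2\le\|w_H\|_2^2+\big(\sqrt{\mathcal W(g_H)}+\|w_H\|_2^2\big)^2 .\tag{8}$$
The same holds for $g_L$ and $y$.

**Conclusion.** Add the two bounds, and apply Minkowski's inequality and Step 1. ∎

### B.5 Proof of Theorem 3

**Step 1. The Objective Penalizes Harmonics of the Invariant Block.**

Let $\Psi_0$ list the orthonormal Hermite polynomials on $\mathbb R^m$ of degree at most $\kappa$. Let $\Psi$ be $\Psi_0$ composed with projection onto the ball of radius $m$. There are at most $(m+1)^\kappa$ entries, each with value and gradient $O_\kappa(m^\kappa)$ on that ball. For large $m$, the map $\Psi$ is thus bounded by $m^{2\kappa}$ and is $m^{2\kappa}$-Lipschitz. Gaussian tails give $\|\Psi-\Psi_0\|_2\le m^{-1/2}$.

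With $u=g_H$ and $v=g_L$, set
$$\mathcal J'=m^{4\kappa+1}\big[\mathcal E_H(u)+\mathcal W(u)\big]+\mathbb E[\rho^\kappa]\,\|v\|_2^2-C_{\rm pred}(v)+2\|\mathbb E\,v\Psi(u)^\top\|_F^2+\mathcal W(v).$$
Then $\mathcal J'(\mathrm{id})=0$. Each squared norm of an expectation is the expected inner product of two independent copies. So $m^{-7\kappa}\mathcal J'$ is a normalized objective with $B=2$ and $D=4$ for large $m$. Excess at most $m^{-8\kappa}$ implies $\mathcal J'\le1/m$.

**Step 2. Small Excess Fixes Both Blocks.**

We have $\mathcal E_H\ge0$, $C_{\rm pred}(v)\le\|v\|_2^2$ and $\mathcal W(v)\ge(\|v\|_2^2-n)^2/n$. Hence $\mathcal J'\le1$ forces $\|v\|_2\le C$, and then $\mathcal E_H(u)+\mathcal W(u)\le Cm^{-4\kappa-1}$.

The gap of $\mathcal E_H$ and (8) give an orthogonal $O$ with $\|u-Ox\|_2^2\le Cm^{-4\kappa-1}$. It follows that $\|\Psi(u)-\Psi_0(Ox)\|_2^2\le C/m$. The entries of $\Psi_0(Ox)$ form an orthonormal basis of the polynomials in $x$ of degree at most $\kappa$. By Cauchy–Schwarz,
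$$2\|\mathbb E\,v\Psi(u)^\top\|_F^2\ge\sum_{j\le\kappa}\|v_{j0}\|_2^2-C/m .$$
The resulting multiplier for $v$ is
$$\mathbb E\rho^\kappa-\mathbb E\rho^{j+\kappa k}+\mathbf 1\{k=0,\ j\le\kappa\}.$$
It vanishes at $(0,1)$ and is at least $\mathbb E[\rho^\kappa(1-\rho)]$ elsewhere.

**Conclusion.** We obtain $\|v-v_{01}\|_2^2+\mathcal W(v)\le C/m$. Applying (8) to $v$ and adding the bound for $u$ gives $\operatorname{err}(g)\le C/m$. ∎
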